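# Binary Hypothesis Testing with Byzantine Quantum Sensors: Security and Efficiency at the Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ entangled sensors can detect a weak signal with an error exponent proportional to $m^2$ rather than $m$, but one malicious sensor can erase the signal from the standard entangled probe. We determine how much of this gain survives when up to $n<m/2$ sensors are Byzantine. Let $\varphi$ be the phase that the signal imprints on one sensor. If the fusion center may choose each probe from earlier measurement outcomes, the optimal exponent against $j$ compromised sensors is exactly $-2\log\cos((m-2j)\varphi/2)$, the Heisenberg limit of $m-2j$ trusted sensors. One detector attains it for all $j\le n$ at once, so security costs no efficiency. If the probes are fixed in advance, there is a trade-off, which we find in closed form for weak signals. In units of $\varphi^2/4$, the best security then drops from $(m-2n)^2$ to $m^2/(1+\sqrt\kappa)^2$, where $\kappa=2n(m-1)/(m-2n)$. We also treat fusion centers without quantum memory and noisy unentangled sensors.

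**Index Terms:** Hypothesis testing, Byzantine attacks, Security, Efficiency, Quantum sensor networks, Heisenberg limit, Feedback

## I. Introduction

*Background and Motivations:* Ren, Yan and Mo [1] measure a detector by two error exponents: its *efficiency*, when all sensors are benign, and its *security*, under the worst attack on $n$ of the $m$ sensors. For independent classical sensors with Chernoff information $C$, they show that the best values are $mC$ and $(m-2n)C$, and they find the trade-off between the two.

Entanglement offers a way past this linear growth. A Greenberger–Horne–Zeilinger (GHZ) probe adds the phases of all sensors coherently, and its exponent grows as $m^2$. This is the Heisenberg limit [2], [3]. However, such a probe has no redundancy: a single sensor can set the total phase to any value. Taking a majority vote over $2n+1$ separately entangled groups restores security, but loses a factor $(2n+1)^2$. We ask whether a loss of this kind is necessary.

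*Our Work and its Contributions:* The fusion center repeatedly sends probes through the sensors. An attacker with unlimited quantum resources controls a fixed, unknown subset of them. Our results are the following.

1. With classical feedback, $j$ Byzantine sensors cost exactly $2j$ sensors at the Heisenberg limit (Theorems 3 and 4). One detector is optimal for every $j\le n$, including $j=0$. After a start-up phase it stores a single qubit.
2. Without feedback, we find the exact weak-signal trade-off between efficiency and security over all entangled probes (Theorem 5). If a fixed fraction of the sensors is compromised, security is linear in $m$ without feedback and quadratic with it.
3. The quadratic growth needs no quantum memory (Theorem 6). For noisy unentangled quantum sensors we find the exact region, which contains that of [1] for finite alphabets (Theorem 7).

*Related Literature:* Classical Byzantine detection is studied in [1], [4], and on authenticated networks in [5]. The closest quantum work is that of Iyer and Iyengar [6]. It states a lower bound on the mean squared error that scales as $(m-2n)^{-2}$ under perfect entanglement. That is a converse for a different criterion. To our knowledge, no scheme was known to reach the corresponding error exponent under arbitrary attacks.

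Cryptographic sensing protocols [7], [8] verify probes or quantify tampering, whereas we must decide while the attack continues. Fault-tolerant sensing [9] addresses noise rather than malice. Composite quantum testing is treated in [10], [11]. In contrast to the classical case, the exponent of a finite composite problem can be smaller than that of its hardest pair [12], so pairwise tests cannot simply be combined.

We borrow several ideas. The attack in Theorem 3 is the flipping attack used in [1]. Letting every disruption eliminate a candidate resembles player elimination in secure computation [13]. Lemma 1 is verified by the Gram matrix method of [14]. One qubit of memory is also used in [15], for two known channels and no attacker. The variance bound behind Theorem 5 follows an idea of [16], and its optimizer is the least favorable prior of Hodges and Lehmann [17].

*Organization:* Section II gives the model and Section III the tools. Section IV contains the main results and Section V two extensions. Section VI evaluates the formulas and Section VII concludes. The theorems are proved in the appendices.

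*Notations:* $\mathcal M=\{1,\dots,m\}$. The family of subsets of $\mathcal M$ of size at most $n$ is $\mathcal F$, and $N=|\mathcal F|$. Inner products are linear in the second argument, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{Id}$ is the identity. Projections are orthogonal.

## II. Problem Formulation

The unknown state is $\theta\in\{0,1\}$. Sensor $i$ acts on a $d$-dimensional quantum system $A_i$. A benign sensor applies $U^\theta$, where
$$U=e^{\mathrm i\varphi H},\qquad 0<\varphi<\pi/m .$$
Here $H$ is Hermitian with spectrum in $[0,1]$, and $H|0\rangle=0$, $H|1\rangle=|1\rangle$. We write $H_i$ for $H$ acting on $A_i$. In each round the fusion center does the following.

1. It prepares a *probe*, a pure state of $A_1,\dots,A_m$ and a reference system that it keeps. The probe is in tensor product with the center's quantum memory.
2. It sends $A_i$ to sensor $i$ and receives it back.
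3. It applies an arbitrary measurement to everything it holds, records the outcome, and keeps the remaining state as its memory.

After $k$ rounds it outputs $\hat\theta$. A *detector* $f$ specifies such a procedure for every $k$. In general the probe may depend on the recorded outcomes, which we call *feedback*. A detector is *open-loop* if its probes form a fixed sequence.

**Remark 1.** A round represents the time for which a probe stays coherent. Some such limit is needed for the problem to be meaningful. Otherwise each benign sensor could be read without error after finitely many uses [3], and a majority vote would never fail.

### A. Attack Model

**Assumption 1 (Sparse Attack).** The compromised sensors form a set $I\in\mathcal F$ that is fixed over time. The center knows $n$, where $1\le n<m/2$, but does not know $I$.

**Assumption 2 (Knowledge and Power).** In each round the attacker applies an arbitrary quantum channel to $(A_i)_{i\in I}$ and a private quantum memory. It knows $\theta$, the detector and all past outcomes.

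### B. Asymptotic Detection Performance

Let $\epsilon_j(k)$ be the supremum of $\mathbb P(\hat\theta\ne\theta)$ over $\theta$, all sets $I$ of size $j$, and all attacks. Smaller sets are covered, because a compromised sensor may behave benignly. Following [1], define
$$\mathcal D_j(f)=\liminf_{k\to\infty}-\frac{\log\epsilon_j(k)}{k},\qquad \mathcal E(f)=\mathcal D_0(f),\qquad \mathcal S(f)=\mathcal D_n(f).$$

### C. Problems of Interest

We seek the attainable pairs of efficiency $\mathcal E$ and security $\mathcal S$, with and without feedback. We also ask whether one detector can be optimal for every attack size $j$.

## III. Preliminary: Tools from Quantum Information

The fidelity of two positive semidefinite operators is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For pure states it is the modulus of the inner product. It is multiplicative over tensor products, additive over direct sums, and nondecreasing under channels [22]. If a test between two states has both error probabilities at most $\epsilon$, its two output distributions have fidelity at most $2\sqrt\epsilon$. Hence
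$$\epsilon\ge F(\rho,\sigma)^2/4. \tag{1}$$

The next two results are needed only for Theorems 5 and 7, respectively.

**Theorem 1 (Hartz [18, Sec. 5]).** *Let $V_1,\dots,V_r$ be subspaces of a finite-dimensional Hilbert space. The algebraic sum of the full Fock spaces $\bigoplus_{k\ge0}V_i^{\otimes k}$, $i=1,\dots,r$, is closed.*

Let $P_i$ project onto $V_i$, and let $\Pi_k$ project onto $\sum_iV_i^{\otimes k}$. By Theorem 1, the map $T$ that adds one vector from each Fock space has closed range. So $TT^*$, the sum of the projections onto these spaces, is bounded below on that range. Restricting to degree $k$ gives a constant $c_H$, independent of $k$, such that
$$\Pi_k\le c_H\sum_iP_i^{\otimes k}. \tag{2}$$

**Theorem 2 (Nussbaum and Szkoła [19]; Li [20, Thm. 2 and Eq. (5)]).** *Let $A,B\ge0$ have orthonormal eigenbases $(e_x),(f_y)$ with eigenvalues $(\alpha_x),(\beta_y)$. Suppose that each has at most $R$ distinct eigenvalues, and put $\Delta=\sum_{x,y}\min\{\alpha_x,\beta_y\}|\langle e_x,f_y\rangle|^2$. Then*
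$$\tfrac12\Delta\le\min_{0\le T\le \mathrm{Id}}\{\operatorname{Tr}AT+\operatorname{Tr}B(\mathrm{Id}-T)\}\le10R^2\Delta .$$

## IV. Main Results

### A. Technical Preliminaries

For $1\le M\le m$ define
$$c_M=\cos(M\varphi/2),\qquad C_M=-2\log c_M=M^2\varphi^2/4+O(\varphi^4).$$
The numbers $c_M$ lie in $(0,1)$ and decrease with $M$. For nonempty $G\subseteq\mathcal M$ put
$$\psi^G_\theta=\frac{|0\rangle^{\otimes G}+e^{\mathrm i\theta|G|\varphi}|1\rangle^{\otimes G}}{\sqrt2}.$$
Benign sensors turn the GHZ probe $\psi_0^G$ into $\psi^G_\theta$, and $|\langle\psi_0^G,\psi_1^G\rangle|=c_{|G|}$.

Our main tool is a measurement whose basis depends on the unknown $\theta$. It can be performed exactly if the center holds a qubit in one of two known states $u_0,u_1$, according to $\theta$, and these states have a small overlap.

**Lemma 1.** *Let $(a_r)$ and $(b_s)$ be orthonormal bases of a space $\mathcal B$ of dimension at least two. Let $(w_r)$ be a positive probability vector on their common index set. Let $u_0,u_1\in\mathbb C^2$ be unit vectors whose overlap $\gamma=\langle u_0,u_1\rangle$ satisfies $|\gamma|\le\min_rw_r$. Then there are unit vectors $u_0^{rs},u_1^{rs}\in\mathbb C^2$ with*
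$$\langle u_0^{rs},u_1^{rs}\rangle=\gamma\,\frac{\langle a_r,b_s\rangle}{\sqrt{w_rw_s}}, \tag{3}$$
*and a measurement with Kraus operators $K_{rs}:\mathbb C^2\otimes\mathcal B\to\mathbb C^2$ such that, for all $\xi\in\mathcal B$,*
$$K_{rs}(u_0\otimes\xi)=\sqrt{w_s}\,\langle a_r,\xi\rangle\,u_0^{rs},\qquad K_{rs}(u_1\otimes\xi)=\sqrt{w_r}\,\langle b_s,\xi\rangle\,u_1^{rs}. \tag{4}$$

*Proof.* The right side of (3) has modulus at most one, so the vectors exist. Since $|\gamma|<1$, the vectors $u_0,u_1$ are linearly independent, and (4) defines linear maps.

It remains to check that $\sum_{r,s}K_{rs}^*K_{rs}=\mathrm{Id}$. Between $u_\theta\otimes\xi$ and $u_\theta\otimes\xi'$, this operator has matrix element $\langle\xi,\xi'\rangle$, because the weights sum to one. Between $u_0\otimes\xi$ and $u_1\otimes\xi'$, its matrix element is
$$\gamma\sum_{r,s}\langle\xi,a_r\rangle\langle a_r,b_s\rangle\langle b_s,\xi'\rangle=\gamma\langle\xi,\xi'\rangle .$$
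Both agree with the identity. ∎

The new memory state $u_\theta^{rs}$ does not depend on $\xi$. An attacker who tampers with $\xi$ can therefore influence which outcome occurs, but not the state of the memory given that outcome.

### B. Fundamental Limits

The following bound is proved in Appendix A.

**Theorem 3.** *For every detector, every $k$ and every $0\le j\le n$,*
$$\epsilon_j(k)\ge\tfrac14\,c_{m-2j}^{2k}.$$
*Hence $\mathcal D_j(f)\le C_{m-2j}$. If all probes are product states across the sensors, then $\mathcal D_j(f)\le(m-2j)C_1$.*

### C. Achievability

The detector keeps two lists. The list $\mathcal L_b$ contains the sets that could still be the compromised set if $\theta=b$. Each round uses a GHZ probe that avoids a smallest member of each list.

A round then has one of two effects. It may refute one of these two candidates with certainty, which can happen only finitely often. Otherwise it shrinks the overlap of the two memory states by essentially the full factor $c_{|G|}$. This happens *even if the probe passed through a compromised sensor*, so the center never has to identify the attacker.

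**Algorithm 1: Hypothesis testing algorithm $f^*$**

1. Spend $L$ rounds preparing a memory qubit in state $u_\theta$, where $u_0,u_1$ are known and nearly orthogonal. The procedure and the constant $L$ are given in Appendix B. Set $\mathcal L_0=\mathcal L_1=\mathcal F$.
2. For $t=1,\dots,k-L$:
   - (a) Choose a smallest set $I_b\in\mathcal L_b$ for $b=0,1$. Put $G=\mathcal M\setminus(I_0\cup I_1)$.
   - (b) Send $\psi_0^G$ to the sensors in $G$. Send $|0\rangle$ to the others and discard what they return.
   - (c) Apply Lemma 1 to the memory and $\mathcal B=\bigotimes_{i\in G}A_i$, using bases with $a_0=\psi_0^G$ and $b_0=\psi_1^G$. Take $w_0=1-(t+1)^{-2}$ and all other weights equal. Given the outcome $(r,s)$, replace $u_0,u_1$ by $u_0^{rs},u_1^{rs}$.
   - (d) If $r\ne0$, delete $I_0$ from $\mathcal L_0$. If $s\neq0$, delete $I_1$ from $\mathcal L_1$. If some $\mathcal L_b$ is empty, output $1-b$ and stop.
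3. Let $b$ index the list whose smallest set is smaller, with $b=0$ in a tie. Measure the projection onto $u_b$. Output $b$ if it succeeds, and $1-b$ otherwise.

Our main theorem is proved in Appendix B.

**Theorem 4.** *There is a constant $L=L(m,n,d,\varphi)$ for which $f^*$ is well defined and, for all $k\ge L$ and $0\le j\le n$,*
$$\epsilon_j(k)\le4\big(d^m(k+1)^2\big)^{4N}\,c_{m-2j}^{\,2(k-L-2N)} .$$
*Consequently,*
$$\mathcal D_j(f^*)=-2\log\cos\frac{(m-2j)\varphi}{2}\qquad\text{for all }j=0,\dots,n.$$

**Corollary 1.** *A detector with $\mathcal E\ge z_e$ and $\mathcal S\ge z_s$ exists if and only if $z_e\le C_m$ and $z_s\le C_{m-2n}$.*

**Remark 2.** Raising the design parameter $n$ lowers none of the exponents $\mathcal D_j(f^*)$. It does increase $N$, and with it the start-up time and the polynomial prefactor. Since $N$ is exponential in $n$, Theorem 4 concerns long observation of a fixed network.

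### D. Special Case: Open-Loop Probes

Define
$$\kappa=\frac{2n(m-1)}{m-2n},\qquad h(z)=\frac{z(m^2-z)}{m^2-z+\kappa z}\quad(0\le z\le m^2).$$
The next theorem is proved in Appendix C. Its first part allows arbitrary time-varying entangled probes and a joint measurement of all rounds.

**Theorem 5.**

1. *Let $\varphi\le1/(2m)$. For every open-loop detector $f$ there is $z\in[0,m^2]$ with*
$$\mathcal E(f)\le\tfrac14\varphi^2z+m^4\varphi^4,\qquad \mathcal S(f)\le\tfrac14\varphi^2h(z)+m^4\varphi^4 .$$
2. *For every $z\in[m,m^2)$ there are open-loop detectors, all repeating one probe that does not depend on $\varphi$, such that as $\varphi\to0$,*
$$\mathcal E\ge\tfrac14\varphi^2z-O(\varphi^4),\qquad \mathcal S\ge\tfrac14\varphi^2h(z)-O(\varphi^4).$$

Since $1/h(z)=1/z+\kappa/(m^2-z)$, the function $h$ increases up to $z^*=m^2/(1+\sqrt\kappa)$ and decreases afterwards. Moreover $z^*\ge m$, because $\kappa\le(m-1)^2$. The two parts therefore match.

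**Corollary 2.** *Measure exponents in units of $\varphi^2/4$, and fix $z\in[0,m^2)$. As $\varphi\to0$, the supremum of the security of open-loop detectors with efficiency at least $z$ tends to $h(\max\{z,z^*\})$. Its largest value is*
$$h(z^*)=\frac{m^2}{(1+\sqrt\kappa)^2}.$$

**Remark 3.** Without feedback, security vanishes as efficiency approaches the Heisenberg value $m^2$. If $n/m\to\eta\in(0,1/2)$, the best open-loop security is asymptotic to $m(1-2\eta)/(2\eta)$. With feedback it is asymptotic to $m^2(1-2\eta)^2$.

## V. Extension

### A. No Quantum Memory

Modify Algorithm 1 by dropping the start-up rounds and the memory qubit. In each round, once the probe has returned, toss a fair coin $b$ and measure the projection onto $\psi_b^G$. If it fails, delete $I_b$ from $\mathcal L_b$, stopping as before if the list is empty. At the end, output the index of the list whose smallest set is smaller. Call this detector $f^\circ$.

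**Theorem 6.** *For all $0\le j\le n$, $\ \mathcal D_j(f^\circ)\ge-2\log\cos((m-2j)\varphi/4)$.*

For weak signals this is a quarter of the optimum, whatever $m$ and $n$ are. The proof is in Appendix D.

### B. Noisy Unentangled Sensors

Suppose now that there are no probes. In each round, every benign sensor sends an independent copy of a positive definite state $\rho_\theta$ on $\mathbb C^d$. The compromised sensors send an arbitrary state, which may be entangled across sensors and rounds. Put $\Lambda(\tau)=-\log\operatorname{Tr}\rho_0^\tau\rho_1^{1-\tau}$.

**Theorem 7.** *Let $z_0,\dots,z_n\ge0$. A detector with $\mathcal D_j\ge z_j$ for all $j$ exists if and only if*
$$\min_{0\le\tau\le1}\big\{\tau z_j+(1-\tau)z_{j'}-(m-j-j')\Lambda(\tau)\big\}\le0\qquad\text{for all }0\le j,j'\le n. \tag{5}$$

In particular, the maximal security is $m-2n$ times the quantum Chernoff exponent $\max_\tau\Lambda(\tau)$. Commuting states give the model of [1] on a finite alphabet. The proof is in Appendix E.

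## VI. Numerical Examples

The table evaluates the weak-signal formulas. Each entry is the pair (efficiency, security) at maximal security, in units of $\varphi^2/4$.

| $(m,n)$ | Product probes (upper bound) | Entangled, open-loop | Entangled, with feedback |
|---|---|---|---|
| (9, 2) | (9, 5) | (22.9, 6.50) | (81, 25) |
| (100, 5) | (100, 90) | (2317, 537) | (10000, 8100) |
| (1000, 100) | (1000, 800) | (5.95 × 10⁴, 3542) | (10⁶, 640000) |

In the last row, entanglement alone improves security by a factor of about 4.4. Together with feedback it improves security by a factor of 800.

## VII. Conclusion and Future Work

The rule that $n$ Byzantine sensors cost $2n$ sensors remains exact at the Heisenberg limit, with no loss of efficiency, provided that the fusion center uses feedback. Without feedback, weak signals obey the trade-off $h$.

Three questions remain open: the open-loop region beyond weak signals, the region for sensors that are both noisy and entangled, and whether a start-up time exponential in $n$ is necessary.

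## Appendix A: The Proof of Theorem 3

Take disjoint sets $I,J$ of size $j$. Let $G$ be the complement of their union, and let $M=m-2j$. When $\theta=0$, the sensors in $I$ are compromised and apply $U$. When $\theta=1$, those in $J$ are compromised and apply $\mathrm{Id}$.

For any probe $\psi$, the two returned states are pure, with overlap $\langle\psi,\exp(\mathrm i\varphi\sum_{i\in G}H_i)\psi\rangle$. This is a convex combination of numbers $e^{\mathrm i\varphi x}$ with $0\le x\le M$. After multiplication by $e^{-\mathrm iM\varphi/2}$, each of them has real part at least $c_M$. So the overlap has modulus at least $c_M$. For a product probe it factorizes and has modulus at least $c_1^M$.

Let $F_t$ be the fidelity between the center's two states after $t$ rounds, record included. It is the sum, over records, of the fidelities of the unnormalized memory states.

Given a record, the next probe is the same under both hypotheses. Adjoining the returned probe thus multiplies each term by at least $c_M$, and the subsequent measurement cannot decrease the total. Hence $F_k\ge c_M^k$, and $F_k\ge c_1^{Mk}$ for product probes. Now apply (1). ∎

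## Appendix B: The Proof of Theorem 4

We first show that the memory can be prepared despite the attack.

**Lemma 2.** *In $L$ rounds the center can produce a qubit and a classical outcome with the following property. The outcome determines unit vectors $u_0,u_1$ with*
$$|\langle u_0,u_1\rangle|\le Nc_1^{L(m-2n)},$$
*and under every admissible attack the qubit is exactly in the state $u_\theta$.*

*Proof.* Send $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ to every sensor $L$ times, and store what returns. A benign sensor returns $\eta_\theta=(U^\theta|+\rangle)^{\otimes L}$, and $|\langle\eta_0,\eta_1\rangle|=c_1^L$.

For $I\in\mathcal F$, let $P_I^\theta$ project onto $\eta_\theta$ at every sensor outside $I$ and act as the identity on $I$. Let $\mathcal V_\theta$ be the sum of the ranges of these projections, and let $Q_\theta$ project onto $\mathcal V_\theta$. Under any attack, the stored state is supported in $\mathcal V_\theta$.

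For fixed $\theta$ the $P_I^\theta$ commute, so $Q_\theta\le\sum_IP_I^\theta$. Applying this twice gives
$$\|Q_0Q_1\|^2\le\sum_{I}\|P_I^0Q_1\|^2\le\sum_{I,J}\|P_I^0P_J^1\|^2\le N^2c_1^{2L(m-2n)} .$$

The two spaces have equal dimension, since $U^{\otimes mL}$ maps one onto the other. The singular value decomposition gives orthonormal bases $(x_l^\theta)_l$ of $\mathcal V_\theta$ with $\langle x_l^0,x_{l'}^1\rangle=0$ for $l\ne l'$ and $|\langle x_l^0,x_l^1\rangle|\le\|Q_0Q_1\|$.

The subspaces $\operatorname{span}\{x_l^0,x_l^1\}$ are mutually orthogonal. Measure which of them contains the state. The projection onto the $l$-th maps every vector of $\mathcal V_\theta$ to a multiple of $x_l^\theta$. Embedding that subspace isometrically in $\mathbb C^2$ gives the qubit. ∎

**Lemma 3.** *Let $I$ be the compromised set. As long as Lemma 1 has been applicable in every round, the following hold with probability one:*

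1. *the memory is in the current state $u_\theta$;*
2. *$I\in\mathcal L_\theta$.*

*Proof.* Both hold initially. Purify the attack, so that the joint state before step 2(c) is $u_\theta\otimes\sum_l\xi_l\otimes\xi_l'$, where $\xi_l\in\mathcal B$ and $\xi'_l$ describes all other systems. By (4), the outcome $(r,s)$ leaves the memory in $u_\theta^{rs}$, in tensor product with the rest. This proves 1).

The set $I$ can leave $\mathcal L_\theta$ only in a round with $I_\theta=I$. In that round $G$ contains no compromised sensor, so $\mathcal B$ is in the state $\psi_\theta^G$. If $\theta=0$, this state is $a_0$, and (4) forces $r=0$. If $\theta=1$, it is $b_0$, and (4) forces $s=0$. This proves 2). ∎

*Proof of Theorem 4.* Put $q_t=d^m(t+1)^2$. In round $t$ of step 2, every weight is at least $1/q_t$. Let $\gamma_t$ be the overlap of $u_0,u_1$ after that round. By (3),
$$|\gamma_t|\le|\gamma_{t-1}|\cdot\begin{cases}c_{|G|}/(1-(t+1)^{-2})&\text{if }(r,s)=(0,0),\\ q_t&\text{otherwise.}\end{cases}$$

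Every outcome other than $(0,0)$ deletes a set. So fewer than $2N$ such outcomes have occurred while both lists are nonempty. Also $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$. Therefore, if both lists are nonempty after round $t$ and every set $G$ so far had size at least $M$, then
$$|\gamma_t|\le2|\gamma_0|\,q_t^{2N}c_M^{\,t-2N}. \tag{6}$$

*The algorithm is well defined.* We may always take $M=m-2n\ge1$ in (6). The constant
$$\Gamma=\sup_{t\ge0}\,2q_{t+1}^{2N+1}c_{m-2n}^{\,t-2N}$$
is finite. Choose $L$ with $Nc_1^{L(m-2n)}\le1/\Gamma$, so that $|\gamma_0|\le1/\Gamma$ by Lemma 2. By induction, (6) gives $|\gamma_t|\le1/q_{t+1}$ before each round $t+1$. Hence Lemma 1 always applies.

*The error bound.* Let $|I|=j$. By Lemma 3, $\mathcal L_\theta$ is never empty, so a decision in step 2(d) is correct. If $b=\theta$ in step 3, the memory is in the state $u_b$, and the decision is again correct.

Suppose that $b\neq\theta$. Since $I\in\mathcal L_\theta$, the choice of $b$ implies that both final lists contain a set of size at most $j$. Lists only shrink, so $|I_0|,|I_1|\le j$ in every round. Thus (6) holds with $M=m-2j$.

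Given the record, the error probability is then $|\gamma_{k-L}|^2$. Squaring (6) gives the stated bound for every record, and hence on average. Theorem 3 supplies the matching bound on $\mathcal D_j$. ∎

## Appendix C: The Proof of Theorem 5

**Part I. The limit.** Fix $k$. Measuring $H_1,\dots,H_m$ in the $t$-th probe would produce a random vector $x(t)\in[0,1]^m$. Let $\Sigma$ be the average of the $k$ covariance matrices, and let $\mathbf 1$ be the all-ones vector. Then $\operatorname{Tr}\Sigma\le m/4$, and $z_k=4\cdot\mathbf 1^\top\Sigma\mathbf 1$ lies in $[0,m^2]$.

Let $\|v\|_1\le2m$, let $Y=v^\top x(t)$, and let $Y'$ be an independent copy of $Y$. Then $\operatorname{Var}Y\le m^2$ and
$$|\mathbb Ee^{\mathrm i\varphi Y}|^2=\mathbb E\cos(\varphi(Y-Y'))\ge1-\varphi^2\operatorname{Var}Y .$$
Since $-\log(1-y)\le y+y^2$ on $[0,1/4]$,
$$\prod_{t=1}^k\big|\mathbb Ee^{\mathrm i\varphi v^\top x(t)}\big|^2\ge\exp\big(-k(\varphi^2v^\top\Sigma v+m^4\varphi^4)\big). \tag{7}$$
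For $v=\mathbf 1$, the left side is the squared fidelity of the returned states without attack.

Now take a set $K$ of size $2n$ and split it into halves $I,J$. For $\tau\in[0,1]$, put $\beta=\tau m/(2n)$. When $\theta=0$, the sensors in $I$ apply $e^{\mathrm i\varphi\beta H}$. When $\theta=1$, those in $J$ apply $e^{\mathrm i\varphi(1-\beta)H}$. The squared fidelity under this attack is the left side of (7) with $v=v_K=\mathbf 1-\beta\mathbf 1_K$, and $\|v_K\|_1\le2m$.

Write $v_K=(1-\tau)\mathbf 1+y_K$. Then $y_K\perp\mathbf 1$ and $\|y_K\|^2=\tau^2m(m-2n)/(2n)$. For uniformly random $K$, symmetry gives $\mathbb Ey_K=0$ and
$$\mathbb E\,y_Ky_K^\top=\frac{\|y_K\|^2}{m-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{m}\Big).$$
Hence
$$4\,\mathbb E\,v_K^\top\Sigma v_K=(1-\tau)^2z_k+\frac{\tau^2}{\kappa}\big(4m\operatorname{Tr}\Sigma-z_k\big). \tag{8}$$

Bound $4m\operatorname{Tr}\Sigma$ by $m^2$. The resulting quadratic has minimum $h(z_k)$, attained at $\tau=\kappa z_k/(\kappa z_k+m^2-z_k)\in[0,1]$. So some $K$ has $4v_K^\top\Sigma v_K\le h(z_k)$. By (1) and (7),
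$$\epsilon_0(k)\ge\tfrac14e^{-k(\varphi^2z_k/4+m^4\varphi^4)},\qquad\epsilon_n(k)\ge\tfrac14e^{-k(\varphi^2h(z_k)/4+m^4\varphi^4)} .$$
Passing to a subsequence along which $z_k$ converges proves statement 1).

**Part II. The probe.** We define a distribution $p$ on $\{0,1\}^m$. If $z=m$, it is uniform. If $m<z<m^2$, choose $a>0$ with $z=m+m(m-1)/(2a+1)$. Draw $\omega$ from the $\mathrm{Beta}(a,a)$ law, and then draw $x_1,\dots,x_m$ independently from $\mathrm{Bernoulli}(\omega)$.

In both cases $p$ is exchangeable and has full support. Each $x_i$ has variance $1/4$, and $X=\sum_ix_i$ has variance $z/4$. By Beta–Bernoulli conjugacy, or by independence when $z=m$, the conditional mean $\mathbb E[X\mid x_K]$ is affine in $\sum_{i\in K}x_i$. Identity (8) holds for all real $\tau$, so for $|K|=2n$,
$$\mathbb E\operatorname{Var}(X\mid x_K)=\min_\beta\operatorname{Var}\Big(X-\beta\sum_{i\in K}x_i\Big)=h(z)/4 . \tag{9}$$
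For smaller $K$ the left side can only be larger.

The probe is $\sum_x\sqrt{p(x)}\,|x\rangle|x\rangle$, where the second factor is the reference. After $k$ rounds, the center applies $|y\rangle|x\rangle\mapsto|y-x\bmod d\rangle|x\rangle$ and discards the first factor. Identify the $k$ references with $L^2(p^{\otimes k})$, so that a function $g$ stands for $\sum_{\mathbf x}\sqrt{p^{\otimes k}(\mathbf x)}\,g(\mathbf x)|\mathbf x\rangle$. Without attack the state is $\zeta^\theta$, where
$$\zeta=\exp\Big(\mathrm i\varphi\sum_{t=1}^kX(t)\Big).$$

An attack on $I$ can be written as the benign evolution followed by one channel on all $k$ rounds of the systems in $I$. For a Kraus operator $E$ of this channel and a discarded string $\mathbf y$, put $g_{E,\mathbf y}(\mathbf x)=\langle\mathbf x_I+\mathbf y|E|\mathbf x_I\rangle$. Index these functions by $l$. The center holds the mixture of the unnormalized vectors $g_l\zeta^\theta$, where
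$$\text{each }g_l\text{ depends only on }\mathbf x_I,\qquad\sum_l|g_l(\mathbf x)|^2=1\ \text{ for every }\mathbf x. \tag{10}$$

**Part III. An overlap estimate.** Let $P_I=\mathbb E[\,\cdot\mid x_I]$, a projection on $L^2(p)$.

**Lemma 4.** *There is $\lambda\le1-\varphi^2h(z)/4+O(\varphi^4)$, independent of $k$, with the following property. For all $I,J\in\mathcal F$ and every family $(g_l)$ satisfying (10) for $J$,*
$$\sum_l\|P_I^{\otimes k}(g_l\zeta)\|^2\le\lambda^k .$$

*Proof.* The operator $P_Ie^{\mathrm i\varphi X}P_J$ is block diagonal with respect to the value $c$ of $x_{I\cap J}$. Let $\sigma(c)$ be the norm of block $c$. The blocks of its $k$-th tensor power have norms $\prod_t\sigma(c_t)$. Thus (10) gives
$$\sum_l\|P_I^{\otimes k}(g_l\zeta)\|^2\le\mathbb E\Big[\prod_t\sigma(c_t)^2\sum_l|g_l|^2\Big]=(\mathbb E\,\sigma(c)^2)^k .$$

Let $y,y'$ denote the values of $x_{I\setminus J}$ and $x_{J\setminus I}$. In orthonormal bases, block $c$ has entries $W(y,y')\chi(y,y',c)$, where
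$$W(y,y')=\frac{p(y,y'\mid c)}{\sqrt{p(y\mid c)\,p(y'\mid c)}},\qquad\chi=\mathbb E[e^{\mathrm i\varphi X}\mid x_{I\cup J}].$$
Replacing $\chi$ by $|\chi|$ cannot decrease the norm. The cosine identity of Part I gives
$$|\chi|=1-\tfrac12\varphi^2\operatorname{Var}(X\mid x_{I\cup J})+O(\varphi^4).$$

The matrix $W$ has positive entries. It has the positive unit singular vectors $\sqrt{p(y\mid c)}$ and $\sqrt{p(y'\mid c)}$, with singular value one. By the Perron–Frobenius theorem, this singular value is the largest and is simple. First-order perturbation therefore yields
$$\sigma(c)\le1-\tfrac12\varphi^2\,\mathbb E[\operatorname{Var}(X\mid x_{I\cup J})\mid c]+O(\varphi^4).$$
Square, average over $c$, and use (9). Take $\lambda$ to be the maximum of $\mathbb E\,\sigma(c)^2$ over the finitely many pairs $I,J$. ∎

**Part IV. The test.** Let $\Pi$ project onto the sum of the ranges of $P_I^{\otimes k}$, $I\in\mathcal F$, and let $Z$ project onto $\zeta$. The center measures $Z$ and outputs $1$ if it succeeds. Otherwise it measures $\Pi$, and outputs $0$ exactly when this succeeds. A vector $g$ thus contributes $\|\Pi(\mathrm{Id}-Z)g\|^2$ to the probability of output $0$.

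Let $\theta=0$. Each $g_l$ lies in the range of $\Pi$. Taking the inner product with $g_l/\|g_l\|$ shows that
$$\|\Pi(\mathrm{Id}-Z)g_l\|^2\ge\|g_l\|^2-2|\langle\zeta,g_l\rangle|^2 .$$
Since $\sum_l\|g_l\|^2=1$, the error probability is at most
$$2\sum_l|\langle\zeta,g_l\rangle|^2\le2\|P_I^{\otimes k}\zeta\|^2\le2\lambda^k,$$
by Lemma 4 with $J=\emptyset$. Without attack it is at most $2|\mathbb Ee^{\mathrm i\varphi X}|^{2k}=2(1-\varphi^2z/4+O(\varphi^4))^k$.

Let $\theta=1$. Without attack there is no error. Under attack, (2) and Lemma 4 bound the error probability by
$$2\sum_l\|\Pi(g_l\zeta)\|^2+2\|\Pi\zeta\|^2\le4c_HN\lambda^k .$$
This proves statement 2). ∎

## Appendix D: The Proof of Theorem 6

Let $|I|=j$. If $I_\theta=I$, the returned state is $\psi^G_\theta$, so $I$ is never deleted from $\mathcal L_\theta$. As in Appendix B, an error then requires that $|G|\ge m-2j$ in all $k$ rounds and that fewer than $2N$ rounds delete a set.

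The average of the projections onto $\psi_0^G$ and $\psi_1^G$ has norm $(1+c_{|G|})/2$. Hence, given any history and any attack, a round with $|G|\ge m-2j$ deletes nothing with probability at most
$$\varrho=\cos^2((m-2j)\varphi/4).$$
A union bound over the positions of the deleting rounds gives $\epsilon_j(k)\le(k+1)^{2N}\varrho^{\,k-2N}$. ∎

## Appendix E: The Proof of Theorem 7

**Part I. Necessity.** Take disjoint sets $I,J$ of sizes $j,j'$. When $\theta=0$, the sensors in $I$ send $\rho_1$. When $\theta=1$, those in $J$ send $\rho_0$. Only $M=m-j-j'$ sensors then depend on $\theta$.

Let $(\alpha_x,e_x)$ and $(\beta_y,f_y)$ be the eigenpairs of $\rho_0$ and $\rho_1$. Define the distributions
$$\nu(x,y)=\alpha_x|\langle e_x,f_y\rangle|^2,\qquad\mu(x,y)=\beta_y|\langle e_x,f_y\rangle|^2,$$
so that $\sum\nu^\tau\mu^{1-\tau}=e^{-\Lambda(\tau)}$. The lower bound of Theorem 2 gives
$$e^{kz_j}\epsilon_j(k)+e^{kz_{j'}}\epsilon_{j'}(k)\ge\tfrac12\sum\min\{e^{kz_j}\nu^{\otimes kM},\,e^{kz_{j'}}\mu^{\otimes kM}\}.$$
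The sum on the right is the weighted error of a classical likelihood ratio test. By Cramér's theorem [23], its exponential growth rate is the minimum in (5). The left side is at most $e^{o(k)}$, which proves (5).

**Part II. Sufficiency.** We use the universal symmetric operator of [21]. Write the Schur–Weyl decomposition as $(\mathbb C^d)^{\otimes k}=\bigoplus_Y\mathcal Q_Y\otimes\mathcal P_Y$, where $\mathcal P_Y$ is an irreducible representation of the symmetric group. Let $\Omega$ act on block $Y$ as the scalar $1/\dim\mathcal P_Y$.

The operator $\Omega$ commutes with permutations and with $\rho_\theta^{\otimes k}$, and $1\le\operatorname{Tr}\Omega\le(k+1)^{d^2}$. Let $\sigma$ be a state of $j$ sensors that is invariant under permuting the rounds of each sensor separately. On block $(Y_1,\dots,Y_j)$, each of its eigenvalues has multiplicity at least $\prod_i\dim\mathcal P_{Y_i}$. Hence $\sigma\le\Omega^{\otimes j}$.

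Let $A_I$ be the tensor product of $\Omega$ at the sensors in $I$ and $\rho_0^{\otimes k}$ at the others. Define $B_I$ in the same way with $\rho_1$. Put
$$A=\sum_{I\in\mathcal F}e^{kz_{|I|}}A_I,\qquad B=\sum_{J\in\mathcal F}e^{kz_{|J|}}B_J .$$
The detector outputs $1$ on the projection $T$ onto the positive part of $B-A$. This $T$ attains the minimum in Theorem 2.

Since $T$ is invariant under the permutations above, we may average the attacker's state over them. So under an attack on $I$, the error probability is at most $\operatorname{Tr}A_IT$ if $\theta=0$, and at most $\operatorname{Tr}B_I(\mathrm{Id}-T)$ if $\theta=1$. Theorem 2 gives
$$\epsilon_j(k)\le10R^2\Delta\,e^{-kz_j}.$$

It remains to show that $R$ and $\Delta$ are polynomially bounded in $k$. The commuting operators $\Omega$ and $\rho_\theta^{\otimes k}$ have at most $(k+1)^{2d}$ joint eigenspaces, so $R\le(k+1)^{2dm}$.

The $A_I$ commute with one another, and so do the $B_J$. Compute $\Delta$ using a common eigenbasis of each family. For nonnegative numbers and any exponents $\tau_{IJ}\in[0,1]$,
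$$\min\Big\{\sum_I\alpha_I,\sum_J\beta_J\Big\}\le\sum_{I,J}\min\{\alpha_I,\beta_J\}\le\sum_{I,J}\alpha_I^{\tau_{IJ}}\beta_J^{1-\tau_{IJ}} .$$
Let $\tau=\tau_{IJ}$ attain the minimum in (5) for $j=|I|$ and $j'=|J|$. Then
$$\Delta\le\sum_{I,J}e^{k(\tau z_{|I|}+(1-\tau)z_{|J|})}\operatorname{Tr}A_I^\tau B_J^{1-\tau}.$$

The trace factorizes over sensors. Each sensor outside $I\cup J$ contributes $e^{-k\Lambda(\tau)}\le1$, and there are at least $m-|I|-|J|$ of them. By Hölder's inequality, every other sensor contributes at most $\operatorname{Tr}\Omega$. Thus (5) gives $\Delta\le N^2(k+1)^{2nd^2}$. ∎
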